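# A Short Convexity Proof of the Excess Risk Bound for Two-Step Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under *covariate shift*, a predictor is often learned in two steps: the ratio of the test and training densities is estimated, and a loss weighted by the estimate is minimized. Yu, Zhou and Liu bound the resulting excess risk by the error of the second step plus a power of the error of the first, provided that the risk has the *derivative vanishing* property. For the square loss this power is four. Their proof, like the earlier one of Foster and Syrgkanis, combines three Taylor expansions and passes through a bound on the distance between the learned and optimal predictors. We give a proof of a few lines, in which the whole bound is the tangent inequality for one convex function of one real variable. The proof does not use the higher-order smoothness assumption, and it gives the better of the two original bounds in both cases of the theorem. We also derive the fourth-order bound for the square loss from a single scalar inequality, with a smaller constant.

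## 1 Introduction

Classical learning guarantees concern the distribution that produced the training data. When the test inputs follow another distribution but are labeled by the same rule, the problem is one of *covariate shift* (Shimodaira, 2000). Weighting the training loss by the density ratio removes the discrepancy. The ratio is usually unknown, however, so the learner controls the excess risk under estimated weights and is judged by the excess risk under the true ones.

The main theorem of Yu, Zhou and Liu (Theorem 1 of the paper cited below as YZL) relates these two quantities. Its proof follows orthogonal statistical learning (Foster & Syrgkanis, 2023). Strong convexity converts the first excess risk into a distance between predictors, and smoothness converts that distance into the second excess risk. The distance appears nowhere in the conclusion, which suggests a question: *can the two excess risks be compared directly?*

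They can. Restrict both to the segment from the optimal predictor to the learned one. Both start at zero. They also start with the same slope, because the risk is linear in the weights and its mixed derivative vanishes. The curvature assumptions then make one linear combination of the two, plus a quadratic term, a convex function. This function lies above its tangent at zero, and that inequality is the theorem.

The paper contributes (1) this proof of the theorem, with the original constants and arbitrary exponents; (2) a direct proof of the fourth-order bound for the square loss; and (3) an example showing that the bound is attained, and that a normalization used in the proof of YZL cannot be dropped. The proofs rely on no result from earlier papers.

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 describes the learning problem, and Section 2.3 recalls the algorithm. The setting is that of YZL.

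### 2.1 Notation

Examples are pairs $(x,y)\in\mathcal X\times\{0,1\}$ with $\mathcal X\subset\mathbb R^d$. For a class of functions $\mathcal F$, put $\operatorname{star}(\mathcal F,f_0)=\{f_0+t(f-f_0): f\in\mathcal F,\ t\in[0,1]\}$. Derivatives of a functional $T$ are directional:

$$\partial_hT(h,g)[v]=\frac{d}{dt}T(h+tv,g)\Big|_{t=0},\qquad \partial_gT(h,g)[w]=\frac{d}{d\mu}T(h,g+\mu w)\Big|_{\mu=0}.$$

Higher derivatives are defined by iteration. An assumption about a derivative includes its existence.

### 2.2 Covariate Shift Adaptation

The training distribution $\mathcal D_s$ and the test distribution $\mathcal D_t$ have input densities $p_s$ and $p_t$, and they share the conditional law of $y$ given $x$. Let $g_0=p_t/p_s$. Let $\mathcal H$ be a class of predictors $\mathcal X\to[0,1]$, let $\mathcal G$ be a class of nonnegative weight functions, and let $\ell$ be a nonnegative loss. Unless marked otherwise, expectations are under $\mathcal D_s$. The weighted risk, written $\tilde L_{\mathcal D_s}$ in YZL, is

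$$L(h,g)=\mathbb E\big[g(x)\,\ell(h(x),y)\big].\tag{1}$$

Thus $L(h,g_0)$ is the test risk. Let $h^\star$ minimize it over $\mathcal H$, and write

$$\mathcal E(h,g)=L(h,g)-L(h^\star,g).$$

The norms are $\|g\|_{\mathcal G}=(\mathbb E[g^4])^{1/4}$ and $\|h\|_{\mathcal H}=(\mathbb E[(2g_0h)^2])^{1/2}$.

### 2.3 The Two-Step Meta Algorithm

**Algorithm 1.** The input is an i.i.d. labeled training sample and an independent unlabeled test sample $S_t$.

1. Divide the training sample into two parts $S_{s1}$ and $S_{s2}$.
2. Compute a density ratio estimate $\hat g\in\mathcal G$ from $S_{s1}$ and $S_t$.
3. Run importance weighted empirical risk minimization (IWERM) on $S_{s2}$ with weights $\hat g$, and return its output $\hat h\in\mathcal H$.

The two learning steps enter the analysis only through their rates.

**Definition 1** (Rate of density ratio estimation). *With probability at least $1-\delta$, the estimate satisfies $\|\hat g-g_0\|_{\mathcal G}\le\epsilon_1(\mathcal G,S_{s1},S_t,\delta)$.*

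**Definition 2** (Rate of IWERM). *For each fixed $g\in\mathcal G$, with probability at least $1-\delta$, the output $h$ of IWERM with weights $g$ satisfies $\mathcal E(h,g)\le\epsilon_2(\mathcal H,S_{s2},\delta;g)$.*

From now on, $\epsilon_1=\epsilon_1(\mathcal G,S_{s1},S_t,\delta/2)$ and $\epsilon_2=\epsilon_2(\mathcal H,S_{s2},\delta/2;\hat g)$.

## 3 Main Results

The three assumptions below are those of YZL. The constants satisfy $k_1,k_2>0$, $\kappa,\beta_2\ge0$ and, as in their proof, $0<\lambda\le\beta_1$ (see Remark 1).

**Assumption 1** (Derivative Vanishing). *For all $h\in\mathcal H$ and $g\in\mathcal G$,*

$$\partial_g\partial_hL(h^\star,g_0)[h-h^\star,g-g_0]=0.$$

**Assumption 2** (First Order Condition). *For all $h\in\operatorname{star}(\mathcal H,h^\star)$,*

$$\partial_hL(h^\star,g_0)[h-h^\star]\ge0.$$

**Assumption 3** (Curvature and Smoothness).

*(a) For all $h\in\mathcal H$, $g\in\mathcal G$ and $\bar h\in\operatorname{star}(\mathcal H,h^\star)$,*

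$$\partial_h^2L(\bar h,g)[h-h^\star,h-h^\star]\ge\lambda\|h-h^\star\|_{\mathcal H}^{2k_1}-\kappa\|g-g_0\|_{\mathcal G}^{2k_2}.$$

*(b) For all $h\in\mathcal H$ and $\bar h\in\operatorname{star}(\mathcal H,h^\star)$,*

$$\partial_h^2L(\bar h,g_0)[h-h^\star,h-h^\star]\le\beta_1\|h-h^\star\|_{\mathcal H}^{2k_1}.$$

*(c) For all $h\in\operatorname{star}(\mathcal H,h^\star)$, $g\in\mathcal G$ and $\bar g\in\operatorname{star}(\mathcal G,g_0)$,*

$$\big|\partial_g^2\partial_hL(h^\star,\bar g)[h-h^\star,g-g_0,g-g_0]\big|\le\beta_2\|h-h^\star\|_{\mathcal H}^{k_1}\|g-g_0\|_{\mathcal G}^{k_2}.$$

**Theorem 1.** *Under Assumptions 1, 2, 3(a) and 3(b), with probability at least $1-\delta$, the output of Algorithm 1 satisfies*

$$\mathcal E(\hat h,g_0)\le\frac{\beta_1\kappa}{2\lambda}\,\epsilon_1^{2k_2}+\frac{\beta_1}{\lambda}\,\epsilon_2.\tag{2}$$

*On the same event, for every $\beta_2\ge0$,*

$$\mathcal E(\hat h,g_0)\le\Big(\frac{\beta_1\kappa}{\lambda}+\frac{\beta_1\beta_2^2}{2\lambda^2}\Big)\epsilon_1^{2k_2}+\frac{2\beta_1}{\lambda}\,\epsilon_2.\tag{3}$$

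*Proof of Theorem 1.* See Appendix A. □

Theorem 1 of YZL assumes 3(c) as well, and asserts (2) when $\beta_2=0$ and (3) when $\beta_2>0$. Both assertions are contained in the statement above.

**Remark 1.** YZL invoke $\beta_1/\lambda\ge1$ after their Eqs. (55) and (61) and regard it as no loss of generality. This is correct when $g_0\in\mathcal G$. In that case 3(a) at $g=g_0$ and 3(b) force $\lambda\le\beta_1$, unless every $h\in\mathcal H$ equals $h^\star$ almost surely under $\mathcal D_t$. In this degenerate situation the slope $a$ in Appendix A is zero, and the proof works without the inequality. When $g_0\notin\mathcal G$, the inequality must be read as a hypothesis of their theorem, since (2) can fail without it (Section 4).

### 3.1 The Fourth-Order Bound for the Square Loss

YZL obtain their fourth-order bound by verifying Assumptions 1 to 3 for the square loss and then applying the general theorem. Both steps can be skipped.

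**Theorem 2.** *Let $\ell(h(x),y)=(h(x)-y)^2$ and $h^\star(x)=\mathbb E[y\mid x]$. Suppose that $h\le M_h$ for all $h\in\mathcal H$, and that $g\ge\eta>0$ for all $g\in\mathcal G$. Then, with probability at least $1-\delta$,*

$$\mathcal E(\hat h,g_0)\le\frac{M_h^2}{256\,\eta^3}\,\epsilon_1^4+4\epsilon_2.$$

*Proof of Theorem 2.* See Appendix B. □

This is Corollary 1 of YZL, with the coefficient of $\epsilon_1^4$ divided by $256$ and without the hypothesis $g_0\ge\eta$.

### 3.2 Risks That Are Not Linear in the Weights

Assumption 3(c) is redundant for the risk (1), which is linear in $g$. The theorem of YZL concerns only this risk, but their argument also applies to other functionals. The convexity proof covers these too, with the same constants.

**Proposition 1.** *Replace (1) by any functional $L$ satisfying Assumptions 1 to 3. Then (3) holds with probability at least $1-\delta$. If $\beta_2=0$, so does (2).*

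*Proof of Proposition 1.* See Appendix C. □

## 4 An Example with Two Predictors

This section shows that (2) can hold with equality, and that it can fail when $\lambda>\beta_1$.

**Setup.** Let $\mathcal X=[0,1]$ and $p_t=1$, and let $p_s$ be any density bounded away from zero. Let $y$ be Bernoulli$(1/4)$, independent of $x$, and use the square loss. For $b\in[0,1/4]$ and $m>0$, put

$$(h^\star,g)=\begin{cases}(1/4,\ mg_0)&\text{on }[0,1/2],\\ (1/4+b,\ g_0)&\text{on }(1/2,1].\end{cases}$$

Set $h_t=h^\star+t/2$, $\mathcal H=\{h^\star,h_1\}$ and $\mathcal G=\{g\}$. Direct calculation gives

$$\mathcal E(h_t,g)=\frac{bt}{2}+\frac{(m+1)t^2}{8},\qquad \mathcal E(h_t,g_0)=\frac{bt}{2}+\frac{t^2}{4}.$$

The slopes at zero agree and are nonnegative, so Assumptions 1 and 2 hold. Take $k_1=1$, $k_2=2$ and $\beta_2=0$, and write $r=\|h_1-h^\star\|_{\mathcal H}$ and $s=\|g-g_0\|_{\mathcal G}^2$. Assumption 3 holds whenever

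$$\beta_1r^2=\tfrac12,\qquad \lambda r^2-\kappa s^2=\tfrac{m+1}{4}.$$

The numbers $\epsilon_1=\|g-g_0\|_{\mathcal G}$ and $\epsilon_2=\mathcal E(h_1,g)$ are valid rates at every confidence level. Let $S_{s2}$ consist of one example, so that IWERM returns $h_1$ with probability $1/4$. Take $\delta<1/4$.

**Equality.** Let $b=0$, $m=1/2$, $\lambda=\beta_1$ and $\kappa s^2=1/8$. When $\hat h=h_1$, inequality (2) reads $\frac14\le\frac1{16}+\frac3{16}$. Hence neither term of (2) can be multiplied by a universal factor smaller than one.

**Failure without the normalization.** Let $b=1/4$, $m=3$, $\lambda=2\beta_1$ and $\kappa=0$. When $\hat h=h_1$, the left side of (2) is $3/8$ and the right side is $5/16$.

## 5 Related Work

### 5.1 Excess Risk with an Estimated Nuisance Function

The closest works are YZL and Foster & Syrgkanis (2023). Assumption 1 is the Neyman orthogonality condition of the latter paper, whose Theorem 1 is the prototype of the bound studied here. The meta algorithm and the division into two rates also come from that framework. Their method of Taylor expansion in the target and in the nuisance is used by Liu et al. (2022) for self-concordant losses, and by Morzywołek et al. (2023) and Ma et al. (2026) for treatment effects. The survey of van der Laan (2026) presents the result as a regret-transfer bound and refers to Foster and Syrgkanis for its analysis.

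Our proof departs from those of YZL and of Foster and Syrgkanis in three ways.

First, it never bounds $\|\hat h-h^\star\|_{\mathcal H}$. This quantity cancels when Assumptions 3(a) and 3(b) are combined at the same point of the segment. The two separate expansions in $h$, each with its own intermediate point, are therefore unnecessary. Foster and Syrgkanis state the distance bound as an additional conclusion, but it is not part of the theorem of YZL.

Second, an exact identity of slopes replaces the expansion in $g$. This removes the third derivative, the AM–GM inequality with a free parameter, and the step that absorbs a remainder into the left side.

Third, there is no case distinction on $\beta_2$. The stronger bound (2) always holds.

### 5.2 Comparison of Functions by Convexity

Comparing two functions through the convexity of a weighted difference is a known device. In optimization it underlies the descent lemma of Bauschke et al. (2017) and the relative smoothness of Lu et al. (2018). We apply it to the true and estimated risks, with a quadratic term to account for the slack in Assumption 3(a). The proof of Theorem 2 is a variant of the usual change of measure for a nonnegative integrand.

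## 6 Conclusion

Along a segment starting at the optimal predictor, the true and estimated excess risks have the same initial value, the same initial slope and comparable curvature. These three facts give the bound of Yu, Zhou and Liu through one tangent inequality. For the square loss with a correctly specified class, the comparison can be made pointwise and needs no derivatives.

## References

H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.

D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51(3), 2023. arXiv:1901.09036.

L. Liu, C. Cinelli, and Z. Harchaoui. Orthogonal statistical learning with self-concordant loss. arXiv:2205.00350, 2022.

H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1), 2018. arXiv:1610.05708.

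H. Ma, D. Frauen, V. Melnychuk, and S. Feuerriegel. Orthogonal learner for estimating heterogeneous long-term treatment effects. arXiv:2604.00915, 2026.

P. Morzywołek, J. Decruyenaere, and S. Vansteelandt. On weighted orthogonal learners for heterogeneous treatment effects. arXiv:2303.12687, 2023.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2), 2000.

L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

[YZL] C. Yu, Z. Zhou, and W. Liu. Quantitative analysis of the effect of density ratio estimation in covariate shift adaptation. https://openreview.net/forum?id=TtWsnXTYUV.

## Appendix

Appendix A is the complete proof of the main theorem. It does not depend on Appendices B and C.

## A Proof of Theorem 1

Fix $h\in\mathcal H$ and $g\in\mathcal G$, and write

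$$v=h-h^\star,\qquad h_t=h^\star+tv,\qquad r=\|v\|_{\mathcal H}^{k_1},\qquad s=\|g-g_0\|_{\mathcal G}^{k_2}.$$

By (1), $L(\cdot,g_0+\mu(g-g_0))=(1-\mu)L(\cdot,g_0)+\mu L(\cdot,g)$. The mixed derivative in Assumption 1 is therefore $\partial_hL(h^\star,g)[v]-\partial_hL(h^\star,g_0)[v]$. So Assumptions 1 and 2 give

$$\partial_hL(h^\star,g)[v]=\partial_hL(h^\star,g_0)[v]=:a\ge0.\tag{4}$$

For $t\in[0,1]$, define

$$F(t)=\beta_1\,\mathcal E(h_t,g)-\lambda\,\mathcal E(h_t,g_0)+\tfrac12\beta_1\kappa s^2t^2.$$

Then $F(0)=0$ and $F'(0)=(\beta_1-\lambda)a\ge0$. By Assumptions 3(a) and 3(b) at $\bar h=h_t$,

$$F''(t)\ge\beta_1(\lambda r^2-\kappa s^2)-\lambda\beta_1r^2+\beta_1\kappa s^2=0.$$

Hence $F$ is convex, and $F(1)\ge F(0)+F'(0)\ge0$. That is,

$$\mathcal E(h,g_0)\le\frac{\beta_1\kappa}{2\lambda}\|g-g_0\|_{\mathcal G}^{2k_2}+\frac{\beta_1}{\lambda}\,\mathcal E(h,g).\tag{5}$$

Since $S_{s2}$ is independent of $\hat g$, Definition 2 applies conditionally on $\hat g$. Together with Definition 1 and a union bound, it shows that with probability at least $1-\delta$,

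$$\|\hat g-g_0\|_{\mathcal G}\le\epsilon_1\qquad\text{and}\qquad\mathcal E(\hat h,\hat g)\le\epsilon_2.\tag{6}$$

On this event, (5) at $(\hat h,\hat g)$ gives (2). The right side of (2) is then nonnegative, because $\mathcal E(\hat h,g_0)\ge0$. The right side of (3) is at least twice as large, so (3) follows. □

## B Proof of Theorem 2

Fix $h\in\mathcal H$ and $g\in\mathcal G$, and put $u=(h-h^\star)^2$. Both predictors take values in $[0,M_h]$, so $0\le u\le M_h^2$. Conditioning on $x$ gives $\mathcal E(h,g)=\mathbb E[gu]$ and $\mathcal E(h,g_0)=\mathbb E[g_0u]$.

The four numbers $\eta,\eta,\eta$ and $(g-g_0)^4/(256\eta^3)$ have geometric mean $|g-g_0|/4$, so their sum is at least $|g-g_0|$. Since $\eta\le g$, at every point we have

$$g_0\le g+|g-g_0|\le4g+\frac{(g-g_0)^4}{256\,\eta^3}.$$

Multiplying by $u$ and taking expectations yields

$$\mathcal E(h,g_0)\le4\,\mathcal E(h,g)+\frac{M_h^2}{256\,\eta^3}\|g-g_0\|_{\mathcal G}^4.$$

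Apply this at $(\hat h,\hat g)$ on the event (6). □

## C Proof of Proposition 1

Keep $v,h_t,r,s$ as in Appendix A, and let $q(\mu)=\partial_hL(h^\star,g_0+\mu(g-g_0))[v]$. Assumptions 2, 1 and 3(c) give, respectively, $a:=q(0)\ge0$, $q'(0)=0$, and $|q''|\le\beta_2rs$ on $[0,1]$. Therefore

$$|q(1)-a|\le\tfrac12\beta_2rs.$$

If $\beta_2=0$, this is (4), and the rest of Appendix A applies unchanged.

For general $\beta_2$, define

$$\tilde F(t)=2\beta_1\mathcal E(h_t,g)-\lambda\mathcal E(h_t,g_0)+\beta_1\big(\kappa s^2-\tfrac12\lambda r^2\big)t^2.$$

Assumptions 3(a) and 3(b) give

$$\tilde F''(t)\ge2\beta_1(\lambda r^2-\kappa s^2)-\lambda\beta_1r^2+\beta_1(2\kappa s^2-\lambda r^2)=0.$$

Since $\tilde F(0)=0$, convexity yields $\tilde F(1)\ge\tilde F'(0)=2\beta_1q(1)-\lambda a\ge-\beta_1\beta_2rs$. Rearranging,

$$\lambda\,\mathcal E(h,g_0)\le2\beta_1\mathcal E(h,g)+\beta_1\kappa s^2+\beta_1\big(\beta_2rs-\tfrac12\lambda r^2\big).$$

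The expression in the last parentheses is at most $\beta_2^2s^2/(2\lambda)$. Dividing by $\lambda$ and taking $(h,g)=(\hat h,\hat g)$ on the event (6) gives (3). □
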